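\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bo}{\hfill$\Box$\medskip}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{On the second term in the asymptotics of values\\ for games with a constant limit value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dynamic zero-sum games that obey the dynamic programming principle and have a constant limit value $c$. The running payoff is averaged with a density $\lambda\mu(\lambda t)$, and we study the expansion $c+\lambda\mu(0)H+o(\lambda)$ of the value, uniformly in the initial state. The densities are absolutely continuous, of finite variation, positive on an interval $[0,b)$ with $b\leq\infty$, and zero afterwards. They need not be monotone.

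The second term is rate independent. If the expansion exists for $\mu$ and for each of its shifts, then it holds with the same $H$ for every density of the same \emph{shape}, that is, for every density which, up to a factor, runs through the same values in the same order. Distinct shapes give distinct $H$ in some finite problem. We also solve the corresponding Tauberian problem: the expansion passes from the shifts of $\mu$ to a density $\nu$ in all such games if and only if the shape of $\nu$ lies in the closure of the shapes of these shifts. Finally, the expansion exists for all densities of the class in one-player problems satisfying a compactness condition, and in finite stochastic games whose ergodic equation is solvable. For controllable systems this extends the vanishing discount theorem to non-exponential, non-monotone discounting.

\medskip
{\bf MSC2020:} 91A25, 91A15, 49L20, 40E05, 47J40.

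{\bf Keywords:} dynamic programming principle, Tauberian theorem, vanishing discount, rate independence, zero-sum games.
\end{abstract}

\section*{Introduction}

This paper studies how the value of a long zero-sum game depends on the density that averages the running payoff, once the leading term of the asymptotics has been removed.

Given a bounded running payoff $g$ and a probability density $\mu$ on the half-line, one evaluates a process $z$ by
\begin{equation}\label{pay}
\int_0^\infty\lambda\mu(\lambda t)\,g(z(t))\,dt
\end{equation}
and lets $\lambda\to0$. Uniform convergence of the values for the uniform density is equivalent to uniform convergence for the exponential one; see \cite{LS,OV} for one player and \cite{Z16,K18} for two. More general weights were treated in \cite{MS,Z18}. Khlopin \cite{K} showed, from the dynamic programming principle alone, that uniform convergence for either of these densities, or along the shifts of a power density, gives the same limit for every piecewise continuous $\mu$. Thus the leading term does not see the density.

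The next term has been studied mostly for the exponential density. If the limit is a constant $c$, one expects the value to be $c+\lambda H+o(\lambda)$. In a finite Markov decision process, $H$ is the optimal bias \cite{B}, which also governs the triangular weights of the average overtaking criterion \cite{DM}. For convex coercive Hamilton--Jacobi equations, the existence of $H$ is the vanishing discount theorem of Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ}. It extends to second-order equations \cite{IMT} and can fail for two players \cite{Z19}. Recent work admits discount terms that depend on the state, change sign or are nonlinear \cite{DNYZ,NYZ,NZ}, but the equations there remain stationary. Error bounds of order $\lambda$ for nonconstant limits are given in \cite{CGMQ}.

We ask what is left of Khlopin's theorem at order $\lambda$. Which features of the density does the second term see, and from which densities to which does its existence pass? We answer both questions for constant limits and for absolutely continuous densities of finite variation that stay at zero once they have vanished.

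The second term sees the order in which the density passes through its values, and it does not see the speed. In the language of hysteresis \cite{KP}, it is rate independent. For a piecewise monotone density it depends only on the initial value and the successive maxima and minima. Its existence passes from the shifts of $\mu$ exactly to the densities that can be approximated, up to a factor and a change of time, by these shifts. So the exponential density is now a test only for nonincreasing densities, whereas a suitable oscillating density is a test for the whole class. We also prove that the second term exists in the two classical settings: controllable systems, and finite stochastic games with a solvable ergodic equation.

Section~\ref{setting} recalls the framework of \cite{K} and defines the shape of a density. Section~\ref{main} states the general results and two propositions on which they rest. The existence theorems are proved in Section~\ref{appli}, and the assumptions are discussed in Section~\ref{discuss}. The remaining proofs occupy Sections~\ref{proofs} and~\ref{last}.

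\section{General setting}\label{setting}

\subsection*{Dynamics and the game value map}

As in \cite{K}, we are given a nonempty state set $\Omega$, a nonempty set $\mathbb K$ of processes $z:[0,\infty)\to\Omega$, and a function $g:\Omega\to[0,1]$ that is measurable along every process. Let $\U$ be the space of bounded real functions on $\Omega$ with the supremum norm. \emph{All limits in $\U$ are taken in this norm.}

A \emph{game value map} assigns to each bounded payoff $J:\mathbb K\to\R$ a function $\V[J]\in\U$. It is nondecreasing in $J$ and satisfies $\V[aJ+B]=a\V[J]+B$ for $a\geq0$, $B\in\R$. If the running payoff depends on the actions, these are appended to the state; value functions do not depend on this extra component, and we omit it. In discrete time, the processes are constant on each interval $[n,n+1)$.

\subsection*{The dynamic programming principle}

Fix a constant $c\in[0,1]$, and write $\nu^{[s]}(t)=\nu(s+t)$. For $\nu\geq0$ and $f\in\U$, whenever the integrals converge, put
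\begin{align*}
W[\nu]&=\V\Big[z\mapsto\int_0^\infty\nu(t)\big(g(z(t))-c\big)\,dt\Big],\\
\Phi_1[\nu]f&=\V\Big[z\mapsto\int_0^1\nu(t)\big(g(z(t))-c\big)\,dt+f(z(1))\Big],\\
\Phi_n[\nu]&=\Phi_1[\nu]\,\Phi_1[\nu^{[1]}]\cdots\Phi_1[\nu^{[n-1]}].
\end{align*}
The operator $\Phi_n[\nu]$ is monotone and depends only on $\nu|_{[0,n]}$. The axioms give $\|W[\nu]-W[\eta]\|\leq\int_0^\infty|\nu-\eta|$ and
\begin{align}
\Phi_n[a\nu](af+B)&=a\,\Phi_n[\nu]f+B\qquad(a\geq0,\ B\in\R),\label{hom}\\
\|\Phi_n[\nu]f-\Phi_n[\eta]h\|&\leq\|f-h\|+\int_0^n|\nu-\eta|.\label{lip}
\end{align}

\begin{definition}
The map $\V$ satisfies the dynamic programming principle if $W[\nu]=\Phi_1[\nu]W[\nu^{[1]}]$ for every integrable $\nu\geq0$.
\end{definition}

This property does not depend on $c$. It is the principle of \cite{K} at the single time $1$, so it follows from both the continuous and the discrete version used there. With the notation $W_\lambda[\mu]=W[\mu(\lambda\,\cdot)]$, it gives
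\begin{equation}\label{dpp}
W_\lambda[\mu]=\Phi_n[\mu(\lambda\,\cdot)]\,W_\lambda\big[\mu^{[\lambda n]}\big].
\end{equation}

\subsection*{Weights, profiles and shapes}

Let $\Var_s^t[\mu]$ be the variation of $\mu$ on $[s,t]$, and let $\Var=\Var_0^\infty$. A \emph{weight} is a nonnegative, integrable, absolutely continuous function on $[0,\infty)$ of finite variation. Denote the set of weights by $\W$. Weights tend to zero at infinity, so $\sup|\mu-\nu|\leq\Var[\mu-\nu]$. The map $s\mapsto\mu^{[s]}$ is continuous in variation on $[0,\infty]$, where $\mu^{[\infty]}=0$. Our main class is
$$
\A=\big\{\mu\in\W:\ \{\mu>0\}=[0,b_\mu)\ \text{ for some }b_\mu\in(0,\infty]\big\}.
$$

A \emph{polygon} is a weight in $\A$ that has bounded support and finitely many linear pieces. Polygons are dense in $\W$ with respect to variation. Indeed, $\mu+\eps e^{-t}\in\A$ for $\mu\in\W$. A weight $\mu\in\A$ can be interpolated on a fine grid of $[0,a]$, with $a$ close to $b_\mu$, and then brought linearly to zero. Interpolating $\ln\mu$ instead shows that the piecewise exponential weights with finitely many pieces are dense too.

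The \emph{profile} of $\mu\in\W$ is the function $\gamma$ defined by
$$
\gamma\big(\Var_0^t[\mu]\big)=\mu(t)\quad(t\geq0),\qquad \gamma(x)=0\quad\big(x\geq\Lambda:=\Var[\mu]\big).
$$
It is $1$-Lipschitz, $|\gamma'|=1$ a.e.\ on $[0,\Lambda]$, and it is its own profile. We call $\Lambda$ its length. Two weights have the same profile when they run through the same values in the same order.

The \emph{shape} of $\mu\in\A$ is the profile of $\mu/\mu(0)$; it belongs to $\A$. For $\mu,\nu\in\A$, let $d(\mu,\nu)$ be the variation of the difference of their shapes. For example, a weight in $\A$ is nonincreasing if and only if its shape is $(1-x)^+$.

\subsection*{The second term}

For a density $\mu$, the value of the payoff \eqref{pay} equals $c+\lambda W_\lambda[\mu]$.

\begin{definition}
A weight $\mu$ has a second term if $F[\mu]=\lim_{\lambda\to0}W_\lambda[\mu]$ exists in $\U$. For $\mu\in\A$ we then put $H[\mu]=F[\mu]/\mu(0)$. A weight $\mu$ is regular if $\mu^{[s]}$ has a second term for every $s\geq0$.
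\end{definition}

No uniformity in $s$ is required. Multiplying $\mu$ by a positive number changes neither these properties nor $H[\mu]$, so we do not normalize weights.

\section{Main results}\label{main}

\begin{theorem}\label{taub}
Let $\V$ satisfy the dynamic programming principle, let $\mu,\nu\in\A$, and let $\mu$ be regular. If $d(\mu^{[s_n]},\nu)\to0$ for some $s_n\in[0,b_\mu)$, then $\nu$ is regular and
$$
H[\nu]=\lim_{n\to\infty}H\big[\mu^{[s_n]}\big].
$$
In particular, every $\nu\in\A$ of the same shape as $\mu$ is regular, and $H[\nu]=H[\mu]$.
\end{theorem}

Both assertions are exact.

\begin{theorem}\label{sharp}
Let $\mu,\nu\in\A$.
\begin{description}
\item[$(a)$] If $d(\mu,\nu)>0$, then there is a finite deterministic one-player problem in which both weights are regular and $H[\mu]\neq H[\nu]$.
\item[$(b)$] If $\inf_{0\leq s<b_\mu}d(\mu^{[s]},\nu)>0$, then there is a deterministic game of perfect information, with countably many states and finitely many actions, in which $\mu$ is regular and $W_\lambda[\nu]$ has no uniform limit.
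\end{description}
\end{theorem}

In the three corollaries, all game value maps are assumed to satisfy the dynamic programming principle.

\begin{corollary}\label{mono}
If one of the weights $e^{-t}$, $(1-t)^+$, $(1+t)^{-p}$ with $p>1$ has a second term, then every nonincreasing weight in $\A$ is regular, and all these weights have the same $H$.
\end{corollary}

\begin{corollary}\label{univ}
There is a Lipschitz density $\mu_*\in\A$ with bounded support such that, for every game value map, regularity of $\mu_*$ implies regularity of all weights in $\A$.
\end{corollary}

Weights outside $\A$ can be treated when the game forgets its initial state in bounded time, in the sense that for some $T_0$
\begin{equation}\label{mix}
\sup_\Omega W[\nu]-\inf_\Omega W[\nu]\leq\int_0^{T_0}\nu\qquad\forall\nu\in\W.
\end{equation}
Call a weight \emph{admissible} if it lies in $\A\cup\{0\}$; if \eqref{mix} holds, call every weight admissible. The \emph{ergodic equation} is
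\begin{equation}\label{erg}
\Phi_1[1]\varphi=\varphi,\qquad\varphi\in\U.
\end{equation}

\begin{corollary}\label{sigma}
Suppose that all weights in $\A$ are regular and that the functions $H[\mu]$ differ from one another by constants. The latter is automatic if the solution of \eqref{erg} is unique up to an additive constant. Then there are $H_0\in\U$ and $\sigma\in\R$ such that, for every admissible $\mu$,
$$
F[\mu]=\mu(0)H_0+\sigma\int_0^\infty\big(\mu'(t)\big)^+dt.
$$
\end{corollary}

These results, and the applications below, rest on two propositions. They are proved in Sections~\ref{last} and~\ref{proofs}, respectively, without using Section~\ref{appli}.

\begin{proposition}\label{stab}
Let $\V$ satisfy the dynamic programming principle.
\begin{description}
\item[$(a)$] If some weight in $\A$ is regular, then \eqref{erg} has a solution.
\end{description}
Now suppose that \eqref{erg} has a solution. Let $\mu$ be admissible, and let $\nu_k\in\W$ satisfy $\Var[\nu_k-\mu]\to0$.
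\begin{description}
\item[$(b)$] There is $K$ such that $\|W_\lambda[\nu]\|\leq K\Var[\nu]$ for all $\nu\in\W$, $\lambda>0$.
\item[$(c)$] If $\lambda_k\to0$, then $\|W_{\lambda_k}[\nu_k]-W_{\lambda_k}[\mu]\|\to0$.
\item[$(d)$] If every $\nu_k$ has a second term, then so does $\mu$, and $F[\nu_k]\to F[\mu]$.
\item[$(e)$] Every limit point $f$ of $W_\lambda[\mu]$ as $\lambda\to0$ satisfies $\Phi_1[\mu(0)]f=f$.
\end{description}
\end{proposition}

\begin{proposition}\label{time}
Let $\V$ satisfy the dynamic programming principle, and let \eqref{erg} have a solution. If admissible weights $\mu,\nu$ have the same profile and $\mu$ is regular, then $\nu$ is regular and $F[\nu]=F[\mu]$.
\end{proposition}

\section{The second term in various game settings}\label{appli}

\subsection{Problems with one player}

With a single maximizing player, $\V[J](\omega)$ is a supremum of expectations of $J$, and hence is convex in $J$. In this case compactness is the only obstacle to the existence of the second term.

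\begin{theorem}\label{convex}
Let $\V$ be convex and satisfy the dynamic programming principle. Suppose that, for every $\mu\in\A$, the set $\{W_\lambda[\mu]:0<\lambda\leq1\}$ is relatively compact in $\U$. Then all weights in $\A$ are regular, and $H[\mu]$ depends only on the shape of $\mu$.
\end{theorem}

\noindent\underline{Proof of Theorem~\ref{convex}.}
By \eqref{dpp}, the functions $u_\lambda=W_\lambda[e^{-t}]$ satisfy
\begin{equation}\label{disc}
u_\lambda=\Phi_1[e^{-\lambda t}]\big(e^{-\lambda}u_\lambda\big).
\end{equation}
Their limit points solve \eqref{erg}, so Proposition~\ref{stab} applies. By its part $(d)$ and Theorem~\ref{taub}, it suffices to show that $W_\lambda[\mu]$ has only one limit point when $\mu$ is a polygon.

Let the vertices of $\mu$ be $(s_j,m_j)$, where $0=s_0<\dots<s_p$ and $m_p=0$. For a linear ramp of length $n$, write
$$
R_n(a,b)=\Phi_n\big[t\mapsto a+(b-a)t/n\big].
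$$
Take any limit point $f_0$. Along a suitable sequence $\lambda_k\to0$ we have $W_{\lambda_k}[\mu^{[s_j]}]\to f_j$ for all $j$. Here $f_p=0$, and $\Phi_1[m_j]f_j=f_j$ by Proposition~\ref{stab}$(e)$.

Fix $j<p$ and put $n=\lfloor(s_{j+1}-s_j)/\lambda_k\rfloor$. Compressing the first edge of $\mu^{[s_j]}$ to the duration $\lambda_kn$ changes this weight by $o(1)$ in variation. By Proposition~\ref{stab}$(c)$ and \eqref{dpp}, it follows that $R_n(m_j,m_{j+1})f_{j+1}\to f_j$. Hence, given $\eps>0$, there are integers $n_j\geq1$ with
\begin{equation}\label{fast}
R_{n_j}(m_j,m_{j+1})f_{j+1}\leq f_j+\eps.
\end{equation}

A slow ramp is an average of translates of a fast one. Namely, for $0\leq i<N$ let $\rho_i$ equal $m_j$ up to the time $in_j$, equal $m_{j+1}$ after the time $(i+1)n_j$, and be linear in between. Then $\frac1N\sum_i\rho_i$ is the linear ramp from $m_j$ to $m_{j+1}$ on $[0,Nn_j]$. The two constant stretches of $\rho_i$ leave $f_{j+1}$ and $f_j+\eps$ fixed, so \eqref{fast} gives $\Phi_{Nn_j}[\rho_i]f_{j+1}\leq f_j+\eps$. The map $(\nu,f)\mapsto\Phi_1[\nu]f$ is convex, and nondecreasing in $f$, so $\Phi_n[\nu]f$ is convex in $\nu$. Therefore
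$$
R_{Nn_j}(m_j,m_{j+1})f_{j+1}\leq f_j+\eps\qquad\forall N\geq1.
$$

Now let $\lambda$ be any small number. Compress the $j$th edge of $\mu$, for each $j$, by rounding its duration down to a multiple of $\lambda n_j$. The resulting polygon $\mu_\lambda$ satisfies $W_\lambda[\mu_\lambda]\leq f_0+p\eps$, and $\Var[\mu_\lambda-\mu]\to0$ as $\lambda\to0$. By Proposition~\ref{stab}$(c)$, every limit point of $W_\lambda[\mu]$ is at most $f_0+p\eps$. Since $\eps$ and $f_0$ were arbitrary, the limit point is unique.\bo

For the exponential density, uniqueness of the limit point was proved in \cite{DFIZ,IMT} by means of Mather measures. Uniqueness of the limit point of the leading term is treated in \cite{CGMQ}.

\subsection{Controllable systems}

Consider a system $\dot x=v(x,a)$ with measurable controls taking values in a compact set $A$. Here $v$ is continuous and Lipschitz in $x$. Let $X$ be a compact subset of a Euclidean space that no trajectory leaves, let $g:X\times A\to[0,1]$ be continuous, and let $\V$ be the supremum over controls. This map is convex and satisfies the dynamic programming principle. We assume the following.
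\begin{description}
\item[$(C1)$] For some $T_0$, any point of $X$ can be steered to any point of $X$ in time exactly $T_0$.
\item[$(C2)$] For every $\tau>0$ there is $\delta>0$ such that $x$ can be steered to $y$ in time at most $\tau$ whenever $x,y\in X$ and $|x-y|<\delta$.
\end{description}
Both conditions hold on a connected closed manifold if the sets $v(x,A)$ contain a ball of fixed radius about the origin of the tangent space.

\begin{theorem}\label{control}
Under $(C1)$ and $(C2)$, there is a constant $c$ such that, for every density $\mu\in\W$, the value of the payoff \eqref{pay} is $c+\lambda F[\mu]+o(\lambda)$ uniformly on $X$. The function $F[\mu]$ depends only on the profile of $\mu$.
\end{theorem}

\noindent\underline{Proof of Theorem~\ref{control}.}
By $(C1)$, from any point one can join any given trajectory at time $T_0$. This gives \eqref{mix} for every $c$. If $x$ can be steered to $y$ in time $\tau$, then
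$$
W[\nu](x)\geq W[\nu^{[\tau]}](y)-\tau\sup\nu\geq W[\nu](y)-2\tau\Var[\nu],
$$
because $\int_0^\infty|\nu^{[\tau]}-\nu|\leq\tau\Var[\nu]$. By $(C2)$, each family $\{W_\lambda[\mu]\}_{\lambda>0}$ is therefore equicontinuous.

The constant is found as in \cite{LPV}. Take $c=0$ for a moment and fix $x_0\in X$. Along some sequence $\lambda\to0$ we have $u_\lambda-u_\lambda(x_0)\to\varphi$ and $\lambda u_\lambda(x_0)\to c_0\in[0,1]$. Then \eqref{disc} gives $\Phi_1[1]\varphi=\varphi+c_0$, so \eqref{erg} is solvable for $c=c_0$. For this $c$, Proposition~\ref{stab}$(b)$ and the Arzel\`a--Ascoli theorem verify the hypothesis of Theorem~\ref{convex}. Since $\A$ is dense in $\W$ and all weights are admissible, Propositions~\ref{stab}$(d)$ and~\ref{time} complete the proof.\bo

The theorem covers densities that vanish at the origin, such as the Erlang and lognormal ones. As an example, take $\dot x=a\in[-1,1]$ on the circle, with $g=(1+a\cos x)/2$ and $c=1/2$. After integration by parts, the player wants $\sin x$ to be $1$ while $\mu$ falls and $-1$ while it rises. Thus
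$$
F[\mu](x)=\tfrac12\big(\Var[\mu]-\mu(0)\sin x\big)=\tfrac12\mu(0)(1-\sin x)+\int_0^\infty(\mu')^+ .
$$
So the coefficient $\sigma$ in Corollary~\ref{sigma} can be nonzero.

\subsection{Finite stochastic games}

Consider a two-player zero-sum stochastic game with finite state and action sets. Let $\Psi$ be its Shapley operator for the stage payoff $g-c$. Then
$$
\Phi_1[\nu]f=\theta\,\Psi(f/\theta)\qquad\text{if }\ \theta=\int_0^1\nu>0,
$$
and \eqref{erg} reads $\Psi\varphi=\varphi$. Assume that it has a solution. By \eqref{disc} and Proposition~\ref{stab}$(b)$, this is the same as assuming that the discounted values are $c+O(\lambda)$.

For $\eps\in(0,1)$, let $Q_\eps f$ be the unique solution $y$ of $y=\eps f+(1-\eps)\Psi y$. The map $Q_\eps$ is nonexpansive and fixes all fixed points of $\Psi$. Hence $\eps\mapsto Q_\eps f$ is bounded. It is also semialgebraic, so, as in \cite{BK}, the limit
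$$
Qf=\lim_{\eps\to0}Q_\eps f
$$
exists. The map $Q$ is a nonexpansive retraction onto the fixed points of $\Psi$.

\begin{theorem}\label{finite}
In a finite stochastic game for which \eqref{erg} is solvable, all weights in $\A$ are regular, and $H[\mu]$ depends only on the shape of $\mu$. For every $\alpha\in\R$ and every solution $\varphi$ of \eqref{erg}, the limit
$$
E_\alpha\varphi=\lim_{m\to\infty}\Big(f\mapsto Q\Big(\frac{f}{1-\alpha/m}\Big)\Big)^{m}\varphi
$$
exists and solves \eqref{erg}. If $\mu\in\A$ moves monotonically from $m_0=\mu(0)$ to $m_1$, then to $m_2$, and so on up to $m_p>0$, and is nonincreasing afterwards, then
\begin{equation}\label{prod}
H[\mu]=E_{\ln(m_1/m_0)}\cdots E_{\ln(m_p/m_{p-1})}\,Q0.
\end{equation}
\end{theorem}

\noindent\underline{Proof of Theorem~\ref{finite}.}
Put $q=e^{\alpha/n}$, $u_0=\varphi$ and $u_k=\Psi(qu_{k-1})$ for $1\leq k\leq n$. We first show that $E_\alpha\varphi$ exists and that $u_n\to E_\alpha\varphi$ as $n\to\infty$.

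Fix an integer $m>2|\alpha|$, and put
$$
\eps=\frac m{m+n},\qquad\delta=1-q(1-\eps),\qquad r=\frac m{m-\alpha}.
$$
As $n\to\infty$, we have $\delta\to0^+$ and $q\eps/\delta\to r$. For $1\leq j\leq m$ define
$$
y_j=q^{-1}Q_\delta\Big(\frac{q\eps}{\delta}\,y_{j-1}\Big),\qquad w_j=Q(rw_{j-1}),\qquad y_0=w_0=\varphi.
$$
Then $y_j\to w_j$ as $n\to\infty$, and $y_j=\eps y_{j-1}+(1-\eps)\Psi(qy_j)$. So the numbers $e_{j,k}=\|y_j-u_k\|$ satisfy
$$
e_{j,k}\leq\eps\,e_{j-1,k}+(1-\eps)\,q\,e_{j,k-1}.
$$
Since $\Psi$ and $Q$ are nonexpansive and fix $\varphi$, induction gives $\|u_k-\varphi\|\leq|q^k-1|\,\|\varphi\|$ and $\|w_j-\varphi\|\leq|r^j-1|\,\|\varphi\|$. Hence, for large $n$, we have $e_{0,k}\leq Ck/n$ and $e_{j,0}\leq Cj/m$, where $C=1+2|\alpha|e^{2|\alpha|}\|\varphi\|$. The numbers
$$
D_{j,k}=\Big(\frac jm-\frac kn\Big)^2+\frac j{m^2}+\frac k{n^2}
$$
satisfy $D_{j,k}=\eps D_{j-1,k}+(1-\eps)D_{j,k-1}$. Induction and the concavity of the square root now give $e_{j,k}\leq C\max(q,1)^k\sqrt{D_{j,k}}$. In particular,
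$$
\limsup_{n\to\infty}\|w_m-u_n\|\leq Ce^{|\alpha|}/\sqrt m.
$$
So $u_n$ and $w_m$ converge to a common limit, which is $E_\alpha\varphi$. It solves \eqref{erg} because each $w_m$ does.

Next, \eqref{disc} gives $W_\lambda[e^{-t}]=\frac{e^\lambda-1}{\lambda}\,Q_{1-e^{-\lambda}}0$. Thus $H=Q0$ for every exponential weight. Let $\mu$ be piecewise exponential, with first piece $e^{\alpha t/s}$ on $[0,s]$. Assume, by induction on the number of pieces, that $\varphi=H[\mu^{[s]}]$ exists and solves \eqref{erg}. Compress the first piece to the duration $\lambda n$, where $n=\lfloor s/\lambda\rfloor$. Put $\beta=\int_0^1q^t\,dt$, so that $\beta\to1$. By Proposition~\ref{stab}$(c)$, \eqref{dpp} and \eqref{lip},
$$
W_\lambda[\mu]=\Phi_n[q^t](\beta q^n\varphi)+o(1)=\beta u_n+o(1)\to E_\alpha\varphi.
$$
Thus all piecewise exponential weights have second terms, given by products as in \eqref{prod}. Proposition~\ref{stab}$(d)$ extends existence to all of $\A$, and Theorem~\ref{taub} gives the remaining assertions.\bo

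The estimate of $e_{j,k}$ is the classical argument of Crandall and Liggett \cite{CL}, in Kobayashi's form \cite{Ko}, and the convergence of $u_n$ is a case of the Brezis--Pazy product formula \cite{BP}. The function $F[\mu^{[s]}]$ lies in the moving set $\mu(s)\operatorname{Fix}\Psi$. Formula \eqref{prod} is an analogue of Moreau's catching-up scheme \cite{M} for this set, run backwards in time, with $Q$ in place of the metric projection.

\section{Discussion of the assumptions}\label{discuss}

Theorem~\ref{taub} assumes a second term for all shifts of the test density. Shifts play a similar role in condition $(\exists)$ of \cite{K}. For the weights in Corollary~\ref{mono} this costs nothing. By Theorem~\ref{sharp}$(b)$, the existence statement of that corollary extends to no other weight in $\A$, in contrast with the situation for the leading term.

\emph{Absolute continuity cannot be weakened to continuity.} Take $\dot x=1$ on the circle, with $g=(1+\cos x)/2$ and $c=1/2$. For a bounded nonincreasing density $\mu$ and the measure $m=-d\mu$,
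$$
2W_\lambda[\mu](x)=-\mu(0)\sin x+\int\sin(x+t/\lambda)\,m(dt).
$$
A uniform limit exists exactly when the Fourier transform $\hat m(\xi)$ converges as $\xi\to\infty$. It does so for the exponential density. It does not for the uniform density, where $m$ is a point mass. Nor does it when $m$ is a multiple of the Cantor measure, although $\mu$ is then continuous. Indeed, $|\hat m(\xi)|$ is then proportional to $\prod_{j\geq1}|\cos(3^{-j}\xi)|$, which has arbitrarily large zeros and is a positive constant along $\xi=2\pi3^k$.

\emph{The limit value must be constant for rate independence to hold in general.} The following absorbing game is of the kind used in \cite{BK2} to produce logarithmic terms:
$$
\begin{pmatrix}1^*&0\\0&1/2\end{pmatrix}.
$$
Here $1^*$ means that the payoff is $1$ from then on. Let $\theta_n=\int_n^{n+1}\mu(\lambda t)\,dt$ and $S_n=\sum_{k\geq n}\theta_k$. Write the unnormalized value from stage $n$ on as $S_n/2-e_n$. Then $e_n\to0$, and solving the $2\times2$ game gives
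$$
e_n-e_{n+1}=\frac{\theta_n^2}{2S_n+4\theta_n+4e_{n+1}}>0.
$$
For both $\mu=e^{-t}$ and $\mu=(1+t)^{-2}$ we have $\theta_n\leq\lambda S_n$, and hence $0\leq e_n\leq\lambda S_n/2$. Consequently
$$
e_0\to\frac12\int_0^\infty\frac{\mu(t)^2}{\int_t^\infty\mu}\,dt\qquad(\lambda\to0).
$$
The two values are $\frac12-\frac\lambda2+o(\lambda)$ and $\frac12-\frac\lambda4+o(\lambda)$, although the two densities have the same profile. The limit value is $1/2$ in the initial state and $1$ in the absorbing one.

Finally, without \eqref{mix} we make no claim about densities that vanish at some time and are positive later.

\section{Proofs of the general results}\label{proofs}

\subsection{Proof of Proposition~\ref{time} and Theorem~\ref{taub}}

As in \cite{K,Z18}, we cut the time axis into blocks by dynamic programming. The point here is that each block can be stretched by its own factor.

\subsubsection*{Step 1. Piecewise linear changes of time}

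Let $\tau$ be an increasing homeomorphism of $[0,\infty)$ with finitely many linear pieces. We show, by induction on their number, that $F[\mu\circ\tau]=F[\mu]$ for every regular admissible $\mu$. For one piece, $W_\lambda[\mu(a\,\cdot)]=W_{a\lambda}[\mu]$.

In general, let $\tau$ have slope $a$ on its first piece $[0,t]$. Put $\eta=\mu\circ\tau$, which is admissible, and $n=\lfloor t/\lambda\rfloor$. The functions $\eta(\lambda\,\cdot)$ and $\mu(a\lambda\,\cdot)$ agree on $[0,n]$, so \eqref{dpp} and \eqref{lip} give
$$
\|W_\lambda[\eta]-W_{a\lambda}[\mu]\|\leq\big\|W_\lambda[\eta^{[\lambda n]}]-W_{a\lambda}[\mu^{[a\lambda n]}]\big\|.
$$
By Proposition~\ref{stab}$(c)$, replacing $\lambda n$ by $t$ changes the right side by $o(1)$. The weight $\eta^{[t]}$ is obtained from $\mu^{[at]}$ by a change of time with fewer pieces. So both terms on the right tend to $F[\mu^{[at]}]$, and the claim follows.

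\subsubsection*{Step 2. Arbitrary weights with the same profile}

We may assume that $\Lambda=\Var[\mu]>0$. For $0\leq j<N$, let $s_j$ and $t_j$ be the first times at which $\Var_0^s[\mu]$ and $\Var_0^t[\nu]$ reach $j\Lambda/N$. Then $\mu(s_j)=\nu(t_j)$. Let $\tau_N$ map $t_j$ to $s_j$, be linear between these points, and have slope $1$ after $t_{N-1}$. Let $\mu_N$ interpolate $\mu$ linearly at the points $s_j$ and be constant after $s_{N-1}$. Define $\nu_N$ in the same way. Then $\mu_N\circ\tau_N=\nu_N$, so
\begin{equation}\label{approx}
\Var[\mu\circ\tau_N-\nu]\leq\Var[\mu-\mu_N]+\Var[\nu-\nu_N].
\end{equation}

Let $Z$ be the set of $t>0$ at which $\mu'(t)$ exists and is nonzero. At such a point, $\mu$ has positive variation on every one-sided neighbourhood. Hence the cell of the partition $(s_j)$ that contains $t$ shrinks to $t$, and $\mu_N'\to\mu'$ a.e.\ on $Z$. Also $\int_0^\infty|\mu_N'|\leq\Lambda=\int_Z|\mu'|$. By the lemmas of Fatou and Scheff\'e, $\mu_N'\to\mu'$ in $L^1(0,\infty)$. The same holds for $\nu$, so the right side of \eqref{approx} tends to zero.

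Step~1 and Proposition~\ref{stab}$(d)$ now give $F[\nu]=F[\mu]$. Each nonzero shift of $\nu$ has the profile of a shift of $\mu$, so $\nu$ is regular. Proposition~\ref{time} is proved.

\subsubsection*{Step 3. Passage to the closure}

Under the hypotheses of Theorem~\ref{taub}, equation \eqref{erg} is solvable by Proposition~\ref{stab}$(a)$. Let $\gamma_n$ and $\gamma$ be the shapes of $\mu^{[s_n]}$ and $\nu$. By Proposition~\ref{time}, $\gamma_n$ is regular and $F[\gamma_n]=H[\mu^{[s_n]}]$. For every $x\geq0$ we have $\Var[\gamma_n^{[x]}-\gamma^{[x]}]\to0$. By Proposition~\ref{stab}$(d)$, $\gamma$ is regular and $F[\gamma_n]\to F[\gamma]$. It remains to apply Proposition~\ref{time} to $\gamma$ and $\nu/\nu(0)$.\bo

\subsection{Proof of Theorem~\ref{sharp}}

We describe discrete-time games by bounded stage payoffs, which stand for $g-c$. After multiplication by a small positive number, they fit our setting with $c=1/2$. For a weight $\mu$, stage $n$ has the coefficient $\theta_n=\int_n^{n+1}\mu(\lambda t)\,dt$.

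\subsubsection*{Step 1. Test problems}

We use countably many one-player problems. In each of them, the player may always stay in place and receive $0$.

The first has states $0$ and $1$. The move $0\to1$ pays $-1$, and the move $1\to0$ pays $1$. The function $\varphi(i)=i$ solves \eqref{erg}. The value at $0$ is $\sum_n(\theta_{n+1}-\theta_n)^+$, so
$$
F[\mu](0)=\int_0^\infty(\mu')^+=\tfrac12\big(\Var[\mu]-\mu(0)\big).
$$

The others are indexed by $a\in\mathbb Q^k$, $k\geq1$. The states are $0,\dots,k$, and the move $i-1\to i$ pays $a_i$. The function $\varphi(i)=\max_{j\geq i}(a_{i+1}+\dots+a_j)$ solves \eqref{erg}. The value at $0$ is the supremum of $\sum_ia_i\theta_{n_i}$ over $n_1<\dots<n_k$, so
$$
F[\mu](0)=M_a[\mu]:=\sup_{t_1\leq\dots\leq t_k}\sum_{i=1}^ka_i\mu(t_i).
$$
Such functionals appear as time-warping invariants in \cite{DET}. By Theorem~\ref{finite}, all weights in $\A$ are regular in every test problem.

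\begin{lemma}\label{sep}
If $\mu_n,\nu\in\A$ and $H[\mu_n]\to H[\nu]$ in every test problem, then $d(\mu_n,\nu)\to0$.
\end{lemma}

\noindent\underline{Proof.}
Let $\gamma_n,\gamma$ be the shapes and $\Lambda_n,\Lambda$ their lengths. The hypothesis gives $\Lambda_n\to\Lambda$ and $M_a[\gamma_n]\to M_a[\gamma]$ for all rational $a$. The sequence $\gamma_n$ is relatively compact in the uniform norm. Let $\bar\gamma$ be a limit point. It is $1$-Lipschitz, vanishes on $[\Lambda,\infty)$, and satisfies $M_a[\bar\gamma]=M_a[\gamma]$. We show that $\bar\gamma=\gamma$.

The map $a\mapsto M_a[\gamma]$ is the support function of the compact set
$$
P=\{(\gamma(x_1),\dots,\gamma(x_k)):\ 0\leq x_1\leq\dots\leq x_k\leq\Lambda\}.
$$
So $P$ and the analogous set $\bar P$ for $\bar\gamma$ have the same convex hull. The convex function $\sum_i|y_{i+1}-y_i|$ attains its maximum over this hull at an extreme point $y$, and such a point lies in $P\cap\bar P$. Given $\eps>0$, choose $k$ so large that the maximum is at least $\Lambda-\eps$. Put $\xi_i=\sum_{j<i}|y_{j+1}-y_j|$, and let $\zeta$ interpolate the points $(\xi_i,y_i)$ linearly.

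Let $\beta$ be either $\gamma$ or $\bar\gamma$, and choose $0\leq x_1\leq\dots\leq x_k\leq\Lambda$ with $\beta(x_i)=y_i$. As $\beta$ is $1$-Lipschitz, the numbers $x_i-\xi_i$ are nondecreasing in $i$, and so they lie in $[0,\eps]$. Hence $|\beta(\xi_i)-y_i|\leq\eps$. On $[\xi_i,\xi_{i+1}]$ the slope of $\zeta$ is $1$ or $-1$, so $\beta-\zeta$ is monotone there. Thus $|\beta-\zeta|\leq\eps$ on $[0,\xi_k]$, while $|\beta|\leq\eps$ beyond $\xi_k$. It follows that $|\gamma-\bar\gamma|\leq2\eps$, and so $\bar\gamma=\gamma$.

We have shown that $\gamma_n\to\gamma$ uniformly. Then $\gamma_n'\to\gamma'$ weakly in $L^2$, and $\|\gamma_n'\|_2^2=\Lambda_n\to\Lambda=\|\gamma'\|_2^2$. So the convergence is strong in $L^2$. The supports are uniformly bounded, so it holds in $L^1$ as well.\bo

Applied to a constant sequence, the lemma proves part $(a)$.

\subsubsection*{Step 2. A game that recognizes $\nu$}

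Assume the hypothesis of $(b)$. There is a finite disjoint union $G$ of test problems such that, with $u=H^G[\nu]$,
$$
\eps:=\inf_{0\leq s<b_\mu}\big\|H^G[\mu^{[s]}]-u\big\|>0.
$$
Otherwise, taking the union of the first $n$ problems for each $n$, we would find $s_n$ with $H[\mu^{[s_n]}]\to H[\nu]$ in all of them, contrary to Lemma~\ref{sep}.

Let $-G$ be a copy of $G$ with the payoffs negated and the minimizer in control. Its values are the negatives of those of $G$. Our game consists of $G$, $-G$, an absorbing state with payoff $0$, and new states $\omega_0,\omega_1,\dots$ From $\omega_{n+1}$ the play moves to $\omega_n$ with payoff $0$. At $\omega_0$ the maximizer may move to the absorbing state with payoff $0$. If he does not, the minimizer picks a state $x$ of $G$ and a sign $\pm$. The stage payoff is then $\eps\mp u(x)$, and the play continues from $x$ in $\pm G$. For any weight $\eta$, with stage coefficients $\theta_n$, we get
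\begin{equation}\label{det}
W_\lambda[\eta](\omega_n)=\Big(\eps\theta_n-\big\|W^G_\lambda\big[\eta^{[\lambda(n+1)]}\big]-\theta_nu\big\|\Big)^+.
\end{equation}

Take $\eta=\mu^{[s]}$, and consider sequences $\lambda_k\to0$ and $n_k$ such that $s+\lambda_kn_k\to t\in[0,\infty]$. By Proposition~\ref{stab}$(c)$ for $G$, the right side of \eqref{det} tends to
$$
\big(\eps\mu(t)-\|F^G[\mu^{[t]}]-\mu(t)u\|\big)^+=0.
$$
As $[0,\infty]$ is compact, $W_\lambda[\mu^{[s]}](\omega_n)\to0$ uniformly in $n$. The values also converge on $\pm G$, so $\mu$ is regular.

Now take $\eta=\nu$. For fixed $n$, the right side of \eqref{det} tends to $\eps\nu(0)>0$ as $\lambda\to0$. For fixed $\lambda$, it is at most $\eps\theta_n$, which tends to $0$ as $n\to\infty$. So $W_\lambda[\nu]$ has no uniform limit.\bo

\subsection{Proofs of the corollaries}

\noindent\underline{Proof of Corollary~\ref{mono}.}
For each listed weight $\mu$, every nonzero shift has the form $a\mu(b\,\cdot)$ with $a,b>0$. So $\mu$ is regular as soon as it has a second term. Now apply Theorem~\ref{taub} to the shape $(1-x)^+$.\bo

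\noindent\underline{Proof of Corollary~\ref{univ}.}
The shapes form a separable metric space, since their derivatives lie in $L^1$. Choose a sequence $(\gamma_k)_{k\geq1}$ of shapes in which every tail is dense. Let $\Lambda_k\geq1$ be their lengths, and put $\eps_k=2^{-k}/\Lambda_{k+1}$. Concatenate the blocks
$$
x\mapsto a_k\gamma_k(x/a_k),\qquad0\leq x\leq a_k(\Lambda_k-\eps_k),
$$
where $a_1=1$ and $a_{k+1}=a_k\gamma_k(\Lambda_k-\eps_k)\in(0,a_k\eps_k]$. The blocks after the $k$th have total length at most $2^{1-k}a_k$. Extended by zero, the result is a $1$-Lipschitz weight in $\A$ with bounded support. The shape of its shift to the start of block $k$ differs from $\gamma_k$ by at most $\eps_k+2^{1-k}$ in variation. Normalize this weight and apply Theorem~\ref{taub}.\bo

\noindent\underline{Proof of Corollary~\ref{sigma}.}
Each $H[\mu]$ solves \eqref{erg} by Proposition~\ref{stab}$(a)$ and $(e)$, which justifies the remark on uniqueness. Put $H_0=H[e^{-t}]$ and write $F[\mu]=\mu(0)H_0+k[\mu]$ with $k[\mu]\in\R$. By Corollary~\ref{mono}, $k$ vanishes on nonincreasing weights.

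Let a polygon $\mu$ go linearly from $a>0$ to $b>0$ on $[0,s]$. Taking $\lambda=s/n$ in \eqref{dpp}, we find
$$
k[\mu]-k[\mu^{[s]}]=\lim_{n\to\infty}R_n(a,b)(bH_0)-aH_0=:\kappa(a,b).
$$
The function $\kappa$ is positively homogeneous and vanishes for $a\geq b$. Splitting an edge in two ways shows that, for $x,y>1$,
$$
\kappa(1,x)+x\kappa(1,y)=\kappa(1,xy)=\kappa(1,y)+y\kappa(1,x).
$$
So $\kappa(1,x)/(x-1)$ is a constant $\sigma$, and $\kappa(a,b)=\sigma(b-a)^+$. This proves the formula for polygons. Proposition~\ref{stab}$(d)$ extends it to all admissible weights.\bo

\section{Proof of Proposition~\ref{stab}}\label{last}

Estimate \eqref{lip} is too weak here, because rescaling multiplies $L^1$ distances by $1/\lambda$. We replace it by an estimate in terms of variation, which rescaling preserves.

\subsection*{Step 1. Multiplying a weight by a function of small variation}

Let $\eta,r\geq0$ be continuous on $[0,n]$, and let $r$ have finite variation. For $f\in\U$ put $f_n=f$ and $f_i=\Phi_1[\eta^{[i]}]f_{i+1}$. We claim that
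\begin{equation}\label{mult}
\big\|\Phi_n[r\eta]\big(r(n)f\big)-r(0)\,\Phi_n[\eta]f\big\|\leq\Var_0^n[r]\,\Big(\max_i\|f_i\|+\max\eta\Big).
\end{equation}
Put $h_n=r(n)f$ and $h_i=\Phi_1[(r\eta)^{[i]}]h_{i+1}$. By \eqref{hom}, we have $r(i)f_i=\Phi_1[r(i)\eta^{[i]}]\big(r(i)f_{i+1}\big)$. So \eqref{lip} gives
$$
\|h_i-r(i)f_i\|\leq\|h_{i+1}-r(i+1)f_{i+1}\|+\Var_i^{i+1}[r]\,\big(\|f_{i+1}\|+\max\eta\big).
$$
Summing over $i$ proves \eqref{mult}.

\subsection*{Step 2. Assertion $(b)$}

Let $\varphi$ solve \eqref{erg}, and put $K=2\|\varphi\|+1$. Apply \eqref{mult} with $\eta=1$, $r=\nu$ and $f=\varphi$. Since $\nu(0)\leq\nu(n)+\Var_0^n[\nu]$, we obtain
\begin{equation}\label{bound}
\|\Phi_n[\nu]0\|\leq K\big(\nu(n)+\Var_0^n[\nu]\big).
\end{equation}
By \eqref{dpp}, $\|W[\nu]-\Phi_n[\nu]0\|\leq\int_n^\infty\nu$. Letting $n\to\infty$, and replacing $\nu$ by $\nu(\lambda\,\cdot)$, gives $(b)$.

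\subsection*{Step 3. Assertion $(c)$ for $\mu\in\A\cup\{0\}$}

For any time $s\geq0$ write $s_k=\lambda_k\lfloor s/\lambda_k\rfloor$, and put
$$
e(s)=\limsup_{k\to\infty}\big\|W_{\lambda_k}[\nu_k^{[s_k]}]-W_{\lambda_k}[\mu^{[s_k]}]\big\|.
$$
We must show that $e(0)=0$. By $(b)$,
\begin{equation}\label{tail}
e(t)\leq2K\Var_t^\infty[\mu].
\end{equation}
This settles the case $\mu=0$. For $s<t$, put $n=(t_k-s_k)/\lambda_k$ and
$$
\eta=\mu(s_k+\lambda_k\,\cdot),\qquad\tilde\eta=\nu_k(s_k+\lambda_k\,\cdot),\qquad f=W_{\lambda_k}[\mu^{[t_k]}].
$$
By \eqref{dpp} and \eqref{lip},
\begin{equation}\label{rec}
e(s)\leq e(t)+\limsup_{k\to\infty}\|\Phi_n[\tilde\eta]f-\Phi_n[\eta]f\|.
\end{equation}
Suppose that $\mu>0$ on $[s,t]$. Then $r=\tilde\eta/\eta$ satisfies $\max_{[0,n]}|r-1|\to0$ and $\Var_0^n[r]\to0$. The functions $f_i$ of Step~1 are values for shifts of $\mu$, so they are bounded by $K\Var[\mu]$. By \eqref{mult}, the last term in \eqref{rec} vanishes. Thus
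\begin{equation}\label{high}
e(s)\leq e(t)\qquad\text{if }\mu>0\text{ on }[s,t].
\end{equation}
For $\mu\in\A$, take $s=0$, let $t\to b_\mu$, and use \eqref{tail}.

\subsection*{Step 4. Assertion $(c)$ under condition \eqref{mix}}

Now the function $f$ in \eqref{rec} is within $T_0\mu(t)+o(1)$ of a constant. Hence \eqref{hom}, \eqref{lip} and \eqref{bound} give, for all $s<t$,
\begin{equation}\label{low}
e(s)\leq e(t)+2(T_0+K)\big(\mu(t)+\Var_s^t[\mu]\big).
\end{equation}
Fix $\eps>0$, and recall that $\mu'=0$ a.e.\ on $\{\mu=0\}$. By nearly exhausting finitely many components of $\{\mu>0\}$, we obtain finitely many disjoint compact intervals on which $\mu>0$, with two further properties. The variation of $\mu$ outside them is less than $\eps$. The values of $\mu$ at their nonzero left endpoints add up to less than $\eps$. Apply \eqref{high} on these intervals, \eqref{low} on the bounded gaps, and \eqref{tail} on the unbounded gap. This gives $e(0)\leq(4T_0+6K)\eps$.

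\subsection*{Step 5. Assertions $(d)$ and $(e)$}

By $(c)$, the numbers $\delta_k=\limsup_{\lambda\to0}\|W_\lambda[\nu_k]-W_\lambda[\mu]\|$ tend to zero. If every $F[\nu_k]$ exists, then $W_\lambda[\mu]$ is Cauchy as $\lambda\to0$, and $\|F[\mu]-F[\nu_k]\|\leq\delta_k$. This is $(d)$.

If $W_{\lambda_k}[\mu]\to f$, then $W_{\lambda_k}[\mu^{[\lambda_k]}]\to f$ by $(c)$. Passing to the limit in \eqref{dpp} with $n=1$ gives $(e)$.

\subsection*{Step 6. Assertion $(a)$}

Here only Step~1 may be used. Let $\mu\in\A$ be regular. The function
$$
s\mapsto\sup_{0<\lambda\leq1}\big\|W_\lambda[\mu^{[s]}]\big\|
$$
is finite. It is lower semicontinuous, since translation is continuous in $L^1$. By Baire's theorem, it is bounded on a nondegenerate closed subinterval of $[0,b_\mu)$. Replacing $\mu$ by a shift, we may take this interval to be $[0,s]$.

Put $\lambda=s/n$ and $\lambda'=s/(n+1)$, and consider on $[0,n]$ the functions
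$$
\eta(t)=\mu(\lambda t),\qquad\tilde\eta(t)=\mu\big(\lambda'(t+1)\big),\qquad r=\tilde\eta/\eta.
$$
We have $r(n)=1$. Moreover $\Var_0^n[r]\to0$ as $n\to\infty$, because $\mu$ is bounded away from zero on $[0,s]$, and translations and dilations act continuously on $\mu'\in L^1$. Apply \eqref{mult} with $f=W_\lambda[\mu^{[s]}]$. The functions $f_i$ are bounded uniformly in $n$ by the choice of the interval, and $\Phi_n[\eta]f=W_\lambda[\mu]$. So $\Phi_n[\tilde\eta]f\to F[\mu]$. Since $\mu^{[s]}$ has a second term, we may replace $f$ by $W_{\lambda'}[\mu^{[s]}]$. By \eqref{dpp}, this means that $W_{\lambda'}[\mu^{[\lambda']}]\to F[\mu]$. Passing to the limit in
$$
W_{\lambda'}[\mu]=\Phi_1[\mu(\lambda'\,\cdot)]\,W_{\lambda'}\big[\mu^{[\lambda']}\big],
$$
we get $F[\mu]=\Phi_1[\mu(0)]F[\mu]$. Thus $H[\mu]$ solves \eqref{erg}.\bo

\end{document}
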